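# The expressive power of fixed-arity choice constructs: when is choosing losing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operator-based semantics give a choice program two kinds of three-valued stable fixpoints, constructive and minimality-based. We determine which Boolean queries each kind can decide, for every set of fixed-arity choice constructs allowed in rule heads. We consider function-free programs with literals in the body whose symmetric approximation operator has non-empty values on every finite database. Under the constructive semantics exactly three classes arise: least fixpoint logic, its tournament-invariant extension, and polynomial time. They are unconditionally distinct. Under the minimality-based semantics the class is the same if the constructs satisfy a local Horn condition, and is $\Sigma^P_2\cap\Pi^P_2$ otherwise. Adding counting and arithmetic changes the three classes but moves none of the boundaries.

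## 1 Introduction

Choice constructs let a logic program leave a decision open. The head $\{p,q\}=1$ asks for exactly one of two atoms, $1\{p,q\}$ for at least one, and $1\{p,q,r\}2$ for one or two out of three. Two-valued stable models hide what such constructs contribute, since negation alone can already guess and check [Schlipf, 1995]. Three-valued semantics do not. There, the queries on which all stable models of a normal program agree are just those of least fixpoint logic, LFP.

Heyninck [2024] gave choice programs a three-valued semantics based on non-deterministic operators. He traced the difference between choice and disjunction to two ways of taking stable fixpoints of one operator, the *constructive* and the *minimality-based* one. This raises two questions. What does a given choice construct allow us to compute? And what is lost by choosing instead of minimizing?

We answer both for every set $\Gamma$ of fixed-arity constructs. Programs are function-free and run on finite, unordered databases. We use the symmetric operator of Section 2.2 and keep Heyninck's assumption that its values are non-empty. A program decides a query if stable fixpoints always exist and all of them give the right answer. In this setting we prove the following.

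1. Whether a program meets the assumption is decidable. For each program that does, a constructive stable fixpoint can be computed in polynomial time, even if its heads are NP-complete constraints.
2. Under the constructive semantics, $\Gamma$ is worth nothing, an arbitrary *tournament* on the database, or an arbitrary *linear order*. The queries decided are exactly LFP, tournament-invariant LFP, or P.
3. Minimization either changes nothing or yields exactly $\Sigma^P_2\cap\Pi^P_2$. A simple condition on $\Gamma$ says which.
4. With counting and arithmetic the same conditions govern the classification. The three classes become fixpoint logic with counting, its tournament-invariant extension, and $\mathrm{NP}\cap\mathrm{coNP}$.

For instance, $1\{p,q\}$ adds nothing to normal programs when read as a choice, and gives all of $\Sigma^P_2\cap\Pi^P_2$ when read as a disjunction. These two classes differ without any complexity assumption.

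**Outline of the Paper**: Section 2 gives the background. Section 3 studies the non-emptiness assumption. Sections 4 and 5 classify the two semantics, and Section 6 adds counting. Section 7 separates the classes. Sections 8 and 9 discuss related work and conclude. All proofs are in the appendix.

**Relation with Previous Work**: The two stable constructions are due to Heyninck et al. [2022] and Heyninck [2024]. Reaching P by choosing an order is an old idea [Abiteboul et al., 1990]. The classification of all fixed-arity constructs is, to our knowledge, new.

## 2 Background and Preliminaries

### 2.1 Choice Rules and Programs

A *choice construct* is a non-empty relation $R\subseteq\{0,1\}^k$. For ground atoms $a_1,\dots,a_k$, not necessarily distinct, $C=R(a_1,\dots,a_k)$ is a choice atom with domain $\mathsf{dom}(C)=\{a_1,\dots,a_k\}$. A set of atoms *satisfies* $C$ if the tuple of truth values it gives to $a_1,\dots,a_k$ lies in $R$. An ordinary atom is the case $R=\{1\}$.

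A construct is:

- *1-valid* if it contains $(1,\dots,1)$;
- *Horn* if it is closed under coordinatewise $\wedge$, and *dual Horn* if it is closed under $\vee$;
- *bijunctive* if it is defined by clauses with at most two literals;
- *affine* if it is defined by linear equations modulo 2.

A set $\Gamma$ of constructs has a property if all its members do. The construct $\{1\}$ has all five.

A *database* $\mathbf A$ is a structure with a finite non-empty universe $A$, over a finite vocabulary $\tau$ of relation symbols of positive arity. A *$\Gamma$-program* $\mathcal P$ is a finite set of rules
$$H\leftarrow\gamma,\ \alpha_1,\dots,\alpha_m,\ \lnot\beta_1,\dots,\lnot\beta_l$$
whose only terms are variables. The *guard* $\gamma$ is a conjunction of $\tau$-literals, equalities and inequalities. The $\alpha_i$ and $\beta_j$ are atoms with predicates outside $\tau$. The head $H$ is such an atom, or some $R\in\Gamma$ applied to such atoms. The *grounding* $\mathcal P_{\mathbf A}$ consists of the instances over $A$ whose guard is true, with the guard deleted. We write $\mathit{At}$ for the set of all ground atoms.

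### 2.2 Stable Fixpoints

Fix a grounding and let $x,y\subseteq\mathit{At}$. Let $\mathcal{HD}(x,y)$ be the set of heads of the rules with all $\alpha_i\in x$ and no $\beta_j\in y$. It grows with $x$ and shrinks with $y$. Let
$$\mathcal{IC}(x,y)=\Big\{z\subseteq\bigcup_{C\in\mathcal{HD}(x,y)}\mathsf{dom}(C)\ \Big|\ z\text{ satisfies every }C\in\mathcal{HD}(x,y)\Big\}.$$
The approximation operator has lower bound $\mathcal{IC}(x,y)$ and upper bound $\mathcal{IC}(y,x)$.

A *fixpoint* of $\mathcal{IC}(\cdot,y)$ is a set $x\in\mathcal{IC}(x,y)$. It is *constructive* if it ends a *well-founded sequence*, that is, a sequence $\emptyset=x_0\subseteq\dots\subseteq x_m=x$ with $x_{i+1}\in\mathcal{IC}(x_i,y)$. A pair $(x,y)$ with $x\subseteq y$ is a *c-stable fixpoint* if $x$ is a constructive fixpoint of $\mathcal{IC}(\cdot,y)$ and $y$ is a constructive fixpoint of $\mathcal{IC}(\cdot,x)$. An *m-stable fixpoint* is defined likewise, with $\subseteq$-minimal fixpoints in place of constructive ones. Atoms in $x$ are true, and atoms outside $y$ are false.

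**Remark 1.** This is the operator for disjunctive programs of Heyninck et al. [2022], with arbitrary heads. For $x\subseteq y$ its lower bound is that of the LPST- and MR-operators of Heyninck [2024]. That paper equips those operators with the upper bound $\bigcup_{x\subseteq z\subseteq y}\mathcal{IC}(z,z)$. This set is empty when $x\not\subseteq y$, so an upper well-founded sequence could not leave $\emptyset$ unless $x=\emptyset$. Our results concern the symmetric operator only.

### 2.3 Queries and Fixpoint Logics

A *query* is an isomorphism-closed class of databases over one vocabulary. We identify logics and complexity classes with the queries they contain; see Ebbinghaus and Flum [1999].

A *tournament* on $A$ is an irreflexive relation containing exactly one of $(a,b)$ and $(b,a)$ whenever $a\ne b$. A query $Q$ is in $\mathrm{LFP}[T]$, *tournament-invariant* LFP, if some LFP sentence $\varphi$ satisfies
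$$\mathbf A\in Q\iff(\mathbf A,T)\models\varphi$$
for every $\mathbf A$ and every tournament $T$ on $A$.

We use the following known results.

**(F1)** On linearly ordered databases, LFP defines exactly the polynomial-time properties and relations (the Immerman–Vardi theorem).

**(F2)** Every LFP query is given by the value of a nullary atom in the well-founded model of a normal program, and the program can be chosen so that this model is always total [Van Gelder, 1993; Flum et al., 1997].

**(F3)** Call a Boolean relation *definable from* $\Gamma$ if it is an existentially quantified conjunction of members of $\Gamma$, applied to variables and the constants $0,1$. If $\Gamma$ is neither Horn nor dual Horn, then $\{01,10\}$ is definable from $\Gamma$. If $\Gamma$ is also neither bijunctive nor affine, every relation is [Schaefer, 1978].

**(F4)** For all ordered databases $\mathbf D,\mathbf B$ and every $c$, there is an ordered database $\mathbf C$ such that each $c$-colouring of the copies of $\mathbf D$ in $\mathbf C$ is constant inside some copy of $\mathbf B$. Copies are induced substructures [Abramson and Harrington, 1978; Nešetřil and Rödl, 1983].

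**(F5)** The queries in $\Sigma^P_2$ are those defined by second-order sentences $\exists\bar X\,\forall\bar Y\varphi$ with $\varphi$ first-order [Stockmeyer, 1976].

## 3 Admissible Programs

**Definition 1.** A program is *admissible* if $\mathcal{IC}(x,y)\ne\emptyset$ for every database and all $x,y$. A *solution* of a grounding is a set of atoms that satisfies all its heads.

Admissibility is the standing assumption of Heyninck [2024], imposed on every grounding. Since $\mathcal{HD}(\mathit{At},\emptyset)$ contains all heads, it holds exactly when every grounding has a solution. It is thus already needed for the operator to be defined at the least precise interpretation $(\emptyset,\mathit{At})$.

**Example 1.** The rules
$$\{t(u,v),t(v,u)\}=1\leftarrow u\ne v\tag{1}$$
$$1\{t(u_1,u_2),t(u_2,u_3),t(u_3,u_1)\}2\leftarrow u_1\ne u_2,\ u_2\ne u_3,\ u_3\ne u_1\tag{2}$$
form an admissible program. Rule (1) chooses a tournament, and rule (2) makes it a linear order. The rule $\{c(u),c(v)\}=1\leftarrow E(u,v)$ is not admissible, as it has no solution when $E$ is a triangle.

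**Definition 2.** An admissible program with a nullary atom $\mathit{ans}$ *c-decides* $Q$ if every grounding $\mathcal P_{\mathbf A}$ has a c-stable fixpoint, and in each of them $\mathit{ans}$ is true if $\mathbf A\in Q$ and false if $\mathbf A\notin Q$. The class of queries c-decided by $\Gamma$-programs is $\mathsf{Con}(\Gamma)$. We define *m-decides* and $\mathsf{Min}(\Gamma)$ in the same way.

Call $z$ *$y$-closed* if it satisfies every head in $\mathcal{HD}(z,y)$.

**Lemma 1.** *The minimal fixpoints of $\mathcal{IC}(\cdot,y)$ are the minimal $y$-closed sets.*

Under the constructive semantics, one solution settles all choices in advance. For the minimality-based semantics we need a condition on the heads.

**Definition 3.** A construct $R$ is *locally Horn* if $a\wedge b\in R$ whenever $a,b,c\in R$ and $a,b\le c$ coordinatewise.

Horn constructs are locally Horn, and so is "exactly $k$". The construct $1\{p,q\}$ is not.

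**Proposition 1.** *For every $\Gamma$-program there are LFP formulas that define a c-stable fixpoint from the database and any solution. If $\Gamma$ is locally Horn, the same holds for m-stable fixpoints.*

Finding a solution looks like a hard search problem. However, a program that has solutions on *all* databases has very simple ones. Call a family of solutions *quantifier-free* if whether it contains $p(\bar a)$ depends only on $p$ and the quantifier-free type of $\bar a$.

**Proposition 2.** *Every admissible program has a quantifier-free family of solutions on linearly ordered databases.*

**Corollary 1.** *Admissibility is decidable. For each admissible program, a c-stable fixpoint can be computed in time polynomial in the size of the database.*

## 4 Constructive Stable Semantics

We now ask how much of the order in Proposition 2 is needed.

**Definition 4.** $\Gamma$ has *level 0* if it is 1-valid, Horn or dual Horn. Otherwise it has *level 1* if it is bijunctive or affine, and *level 2* if it is neither.

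At level 1, transitivity turns out to be dispensable. For affine constructs the reason is that a tournament can be represented coherently by an odd number of linear orders.

**Lemma 2.** *One can assign to every finite tournament $T$ a set $M_T$ of linear orders of its vertices such that:*

1. *$|M_T|$ is odd;*
2. *every isomorphism from $T$ to $T'$ maps $M_T$ to $M_{T'}$;*
3. *for every vertex set $U$, an order of $U$ is in $M_{T|U}$ iff it has an odd number of extensions in $M_T$.*

**Example 2.** Assign to a single edge $a\to b$ the order $ab$. For the cycle $a\to b\to c\to a$ we can then take $\{acb,bac,cba\}$. Each edge agrees with one of these orders and disagrees with two.

**Proposition 3.** *Let $\mathcal P$ be an admissible $\Gamma$-program. If $\Gamma$ has level 0, then $\mathcal P$ has a quantifier-free family of solutions on unordered databases. If $\Gamma$ has level 1, it has one on databases expanded by an arbitrary tournament.*

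For the converse we need atoms that act as constants. The *constant rules* always include the fact $\mathit{one}\leftarrow$. If some $R\in\Gamma$ is not 1-valid, they include a second fact: pick a tuple of $R$, and apply $R$ with $\mathit{one}$ where the tuple is 1 and $\mathit{zero}$ where it is 0. A set satisfies both facts iff it contains $\mathit{one}$ and omits $\mathit{zero}$. With (F3), we can then simulate rule (1) at level 1 and both rules of Example 1 at level 2.

**Proposition 4.** *Let $Q$ be in $\mathrm{LFP}$, $\mathrm{LFP}[T]$ or $\mathrm P$, according as $\Gamma$ has level 0, 1 or 2. Then some $\Gamma$-program c-decides $Q$. If $\Gamma$ is locally Horn, the same program m-decides $Q$.*

Together these results give the first classification.

**Theorem 1.** *For every set $\Gamma$ of choice constructs,*
$$\mathsf{Con}(\Gamma)=\begin{cases}\mathrm{LFP}&\text{if }\Gamma\text{ has level }0,\\ \mathrm{LFP}[T]&\text{if }\Gamma\text{ has level }1,\\ \mathrm P&\text{if }\Gamma\text{ has level }2.\end{cases}$$

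## 5 Minimality-Based Stable Semantics

Suppose $\Gamma$ is not locally Horn. Take $R\in\Gamma$ and $a,b,c\in R$ with $a,b\le c$ and $a\wedge b\notin R$. If $\Gamma$ is 1-valid, take $c=(1,\dots,1)$. Let $\delta(p,q,r)$ be $R$ with its $i$-th position filled as follows.

| $a_ib_ic_i$ | 111 | 101 | 011 | 001 | 000 |
|---|---|---|---|---|---|
| atom | $\mathit{one}$ | $p$ | $q$ | $r$ | $\mathit{zero}$ |

Given the constant rules, $\delta$ is satisfied by $\{p\}$, $\{q\}$ and $\{p,q,r\}$, but not by $\emptyset$. In particular, its minimal satisfiers are singletons. This is close enough to a disjunction to express constraints without violating admissibility.

To *require* a predicate $s$, add the following rules. Here $p,q,r$ are fresh, and all atoms have the same tuple of distinct variables:
$$\delta(p,q,r)\leftarrow\lnot s.\qquad p\leftarrow\lnot s,\lnot p.\qquad q\leftarrow\lnot s,\lnot q,\lnot r.\tag{3}$$

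**Lemma 3.** *Let $\mathcal B$ contain the constant rules and have no negation outside guards. Let $\mathcal P$ result from requiring some predicates of $\mathcal B$. Restricted to the atoms of $\mathcal B$, the m-stable fixpoints of $\mathcal P_{\mathbf A}$ are exactly the pairs $(z,z)$ where $z$ is a minimal model of $\mathcal B_{\mathbf A}$ containing all atoms of the required predicates.*

This yields the second classification.

**Theorem 2.** *If $\Gamma$ is locally Horn, then $\mathsf{Min}(\Gamma)=\mathsf{Con}(\Gamma)$. Otherwise $\mathsf{Min}(\Gamma)=\Sigma^P_2\cap\Pi^P_2$.*

## 6 Counting and Arithmetic

Proposition 2 relies on guards being quantifier-free. Practical languages also offer arithmetic, precomputed domain predicates and aggregates in bodies. We show that the boundaries survive an extension with such features.

Fixpoint logic with counting, FPC, is inflationary fixpoint logic with a second, ordered sort $\{0,\dots,n\}$, where $n=|A|$, and with quantifiers $\exists^{\ge\nu}u$ for number variables $\nu$ [Otto, 1997]. We define $\mathrm{FPC}[T]$ like $\mathrm{LFP}[T]$.

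A *counting program* may use number variables, arbitrary FPC formulas over $\tau$ as guards, and positive body literals $\nu\{\alpha(u):u\}$. Such a literal says that $\alpha(u)$ holds for at least $\nu$ elements $u$. It is evaluated in the first argument of $\mathcal{HD}$. Heads keep their fixed arity. The resulting classes are $\mathsf{Con}^\#(\Gamma)$ and $\mathsf{Min}^\#(\Gamma)$.

The next result replaces Proposition 3. We view a system of $\Gamma$-constraints as a database whose elements are the unknowns, with one relation listing the constraints for each $R\in\Gamma$.

**Proposition 5.** *Let $\Gamma$ be finite, and bijunctive or affine. Given an arbitrary tournament on the unknowns, FPC decides whether a system of $\Gamma$-constraints is satisfiable, and defines a satisfying assignment if it is.*

**Theorem 3.** *$\mathsf{Con}^\#(\Gamma)$ is $\mathrm{FPC}$, $\mathrm{FPC}[T]$ or $\mathrm{NP}\cap\mathrm{coNP}$, according as $\Gamma$ has level 0, 1 or 2. The class $\mathsf{Min}^\#(\Gamma)$ equals $\mathsf{Con}^\#(\Gamma)$ if $\Gamma$ is locally Horn, and $\Sigma^P_2\cap\Pi^P_2$ otherwise.*

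## 7 When Choosing Is Losing

It remains to see that the levels differ. Let $\mathrm{Lin}_p$ be solvability of systems of equations $v_1+\dots+v_j=c$ modulo $p$, with $j\le3$.

**Proposition 6.** *$\mathrm{LFP}[T]\not\subseteq\mathrm{FPC}$. Moreover, $\mathrm{Lin}_2\in\mathrm{FPC}[T]$ and $\mathrm{Lin}_3\notin\mathrm{FPC}[T]$. Hence*
$$\mathrm{LFP}\subsetneq\mathrm{LFP}[T]\subsetneq\mathrm P\qquad\text{and}\qquad\mathrm{FPC}\subsetneq\mathrm{FPC}[T]\subsetneq\mathrm P.$$

Thus, with counting, "exactly one of two" suffices to solve linear equations modulo 2, but not modulo 3. We can now answer the question in the title.

**Corollary 2.** *Always $\mathsf{Con}(\Gamma)\subseteq\mathsf{Min}(\Gamma)$, with equality if $\Gamma$ is locally Horn. If it is not, the inclusion is strict at levels 0 and 1, and it is strict at level 2 iff $\mathrm P\ne\mathrm{NP}$.*

All six cases occur among familiar constructs:

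| Allowed constructs | $\mathsf{Con}$ | $\mathsf{Min}$ |
|---|---|---|
| $\{p,q\}\ne1$ | $\mathrm{LFP}$ | $\mathrm{LFP}$ |
| $1\{p,q\}$ | $\mathrm{LFP}$ | $\Sigma^P_2\cap\Pi^P_2$ |
| $\{p,q\}=1$ | $\mathrm{LFP}[T]$ | $\mathrm{LFP}[T]$ |
| $1\{p,q\}$ and $\{p,q\}1$ | $\mathrm{LFP}[T]$ | $\Sigma^P_2\cap\Pi^P_2$ |
| $\{p,q,r\}=1$ | $\mathrm P$ | $\mathrm P$ |
| $1\{p,q,r\}2$ | $\mathrm P$ | $\Sigma^P_2\cap\Pi^P_2$ |

## 8 Related Work

In the two-valued setting, disjunctive programs capture $\Sigma^P_2$ [Eiter et al., 1997], while the non-minimal possible model semantics reduces to normal programs [Sakama and Inoue, 1994]. That gap depends on complexity assumptions. The proof of Theorem 2 uses the saturation technique as in Eiter et al. Lemma 3 builds on the observation of Przymusinski [1991] that a disjunctive program may lack three-valued stable models.

Choice operators that generate an order were studied by Abiteboul et al. [1990] and Giannotti and Pedreschi [1998]. Symmetric choice [Gire and Hoang, 1998; Lichter, 2023] only picks among automorphic alternatives. These works analyse particular operators, whereas we classify all fixed-arity heads. As with order-invariance, Definition 2 is a semantic condition, so Theorem 1 does not give an effective syntax for P.

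The closest analogue of our classification is set-theoretic. Kátay et al. [2023] show that compactness for a finite constraint template is equivalent to the ultrafilter lemma exactly when the template has no cyclic polymorphism. They obtain invariant solutions by combining the translates of a solution under a group. Proposition 3 needs more than invariance under automorphisms, namely coherence across all partial isomorphisms. The landscapes also differ: Li et al. [2026] give a model in which every set can be ordered but compactness for 2-SAT fails.

Proposition 2 is a Ramsey argument in the style of Naor and Stockmeyer [1995] and Bodirsky et al. [2013]. Averaging over colour classes is known for real linear systems [Grohe et al., 2014], and averaging over groups of coprime order is used by Grädel and Pakusa [2019]. Proposition 5 adds that any tournament forces all colour classes to have odd size. The structures in Proposition 6 follow Cai et al. [1992] and Atserias and Dawar [2019].

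## 9 Conclusion

For admissible programs, fixed-arity choice constructs come in exactly three strengths under the constructive semantics. Minimization either leaves that strength unchanged or raises it to $\Sigma^P_2\cap\Pi^P_2$. The same conditions apply with counting and arithmetic. We have not treated heads whose arity grows with the database, or atoms with more than two values.

## References

- S. Abiteboul, E. Simon, V. Vianu. Non-deterministic languages to express deterministic transformations. *PODS*, 1990.
- F. Abramson, L. Harrington. Models without indiscernibles. *J. Symb. Log.* 43, 1978.
- M. Anderson, A. Dawar. On symmetric circuits and fixed-point logics. *Theory Comput. Syst.* 60, 2017.
- A. Atserias, A. Bulatov, A. Dawar. Affine systems of equations and counting infinitary logic. *Theor. Comput. Sci.* 410, 2009.
- A. Atserias, A. Dawar. Definable inapproximability: new challenges for Duplicator. *J. Log. Comput.* 29, 2019.
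- M. Bodirsky, M. Pinsker, T. Tsankov. Decidability of definability. *J. Symb. Log.* 78, 2013.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- H.-D. Ebbinghaus, J. Flum. *Finite Model Theory*, 2nd ed. Springer, 1999.
- T. Eiter, G. Gottlob, H. Mannila. Disjunctive Datalog. *ACM Trans. Database Syst.* 22, 1997.
- T. Feder, M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 1998.
- J. Flum, M. Kubierschky, B. Ludäscher. Total and partial well-founded Datalog coincide. *ICDT*, 1997.
- F. Giannotti, D. Pedreschi. Datalog with non-deterministic choice computes NDB-PTIME. *J. Log. Program.* 35, 1998.
- F. Gire, H. K. Hoang. An extension of fixpoint logic with a symmetry-based choice construct. *Inf. Comput.* 144, 1998.
- E. Grädel, W. Pakusa. Rank logic is dead, long live rank logic! *J. Symb. Log.* 84, 2019.
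- M. Grohe, K. Kersting, M. Mladenov, E. Selman. Dimension reduction via colour refinement. *ESA*, 2014.
- L. Hella. Logical hierarchies in PTIME. *Inf. Comput.* 129, 1996.
- J. Heyninck. Operator-based semantics for choice programs: is choosing losing? (full version). arXiv preprint, 2024.
- J. Heyninck, O. Arieli, B. Bogaerts. Non-deterministic approximation fixpoint theory and its application in disjunctive logic programming. arXiv:2211.17262, 2022.
- T. Kátay, L. M. Tóth, Z. Vidnyánszky. The CSP dichotomy, the axiom of choice, and cyclic polymorphisms. arXiv:2310.00514, 2023.
- A. Li, I. Shan, M. Snodgrass, R. Thornton, R. Zhou. Compactness principles for CSPs and the axiom of choice. arXiv:2609.33873, 2026.
- M. Lichter. Witnessed symmetric choice and interpretations in fixed-point logic with counting. *ICALP*, 2023.
- M. Naor, L. Stockmeyer. What can be computed locally? *SIAM J. Comput.* 24, 1995.
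- J. Nešetřil, V. Rödl. Ramsey classes of set systems. *J. Comb. Theory A* 34, 1983.
- M. Otto. *Bounded Variable Logics and Counting*. Springer, 1997.
- T. Przymusinski. Stable semantics for disjunctive programs. *New Gener. Comput.* 9, 1991.
- C. Sakama, K. Inoue. An alternative approach to the semantics of disjunctive logic programs and deductive databases. *J. Autom. Reason.* 13, 1994.
- T. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.
- J. Schlipf. The expressive powers of the logic programming semantics. *J. Comput. Syst. Sci.* 51, 1995.
- L. Stockmeyer. The polynomial-time hierarchy. *Theor. Comput. Sci.* 3, 1976.
- A. Van Gelder. The alternating fixpoint of logic programs with negation. *J. Comput. Syst. Sci.* 47, 1993.

## Appendix

### A Proofs for Section 3

**Proof of Lemma 1.** Every fixpoint is $y$-closed. Let $z$ be $y$-closed, and let $z'$ be its intersection with $\bigcup_{C\in\mathcal{HD}(z,y)}\mathsf{dom}(C)$. Then $z'$ satisfies every head in $\mathcal{HD}(z,y)\supseteq\mathcal{HD}(z',y)$, so it is $y$-closed. Hence a minimal $y$-closed set has $z=z'$. It is therefore a fixpoint, and a minimal one. Conversely, a minimal fixpoint contains a minimal $y$-closed set. That set is a fixpoint, so the two are equal. ∎

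**Proof of Proposition 1.** Let $w$ be a solution. In the constructive case let
$$F(x,y)=w\cap\bigcup_{C\in\mathcal{HD}(x,y)}\mathsf{dom}(C).$$
In the minimality-based case let $F(x,y)$ be the least subset of $w$ satisfying all heads in $\mathcal{HD}(x,y)$. It exists because $w$ satisfies these heads, so by Definition 3 the subsets of $w$ satisfying them are closed under intersection.

In both cases $F(x,y)\in\mathcal{IC}(x,y)$, and $F$ is monotone in $x$ and antitone in $y$. In the first case $F$ is first-order definable. In the second, $F(x,y)$ is the least set $z$ with the following property: if $C\in\mathcal{HD}(x,y)$, $B\subseteq z\cap\mathsf{dom}(C)$, and $a\in\mathsf{dom}(C)$ lies in every set between $B$ and $w$ that satisfies $C$, then $a\in z$. Heads have bounded size, so this is a positive first-order induction.

Let $S(y)$ be the least fixpoint of $F(\cdot,y)$. The map $S$ is antitone. Let $x$ be the least fixpoint of $S\circ S$, and let $y=S(x)$. Then $S(y)=x$. As $y$ is also a fixpoint of $S\circ S$, we have $x\subseteq y$. Both sets are defined by nested least fixpoints, hence in LFP.

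For any $v$, the iterates of $F(\cdot,v)$ from $\emptyset$ form a well-founded sequence ending in the fixpoint $S(v)$. This settles the constructive case. In the other case, let $z\subseteq S(v)$ be $v$-closed. Since $z\subseteq w$, we get $F(z,v)\subseteq z$, and so $S(v)\subseteq z$. By Lemma 1, $S(v)$ is a minimal fixpoint. ∎

**Proof of Proposition 2.** Let $r\ge1$ bound the number of variables in each rule and the arity of each predicate. Let $\mathbf B$ be an ordered database into which all ordered databases with at most $r$ elements embed.

Given a set $w$ of ground atoms over an ordered database, colour each subset $\{c_1<\dots<c_j\}$ with $j\le r$ by
$$\{(p,i_1,\dots,i_k)\mid p(c_{i_1},\dots,c_{i_k})\in w\}.$$
The number of colours is bounded in terms of the program. Apply (F4) repeatedly, once for each isomorphism type of size at most $r$. This gives $\mathbf C$ such that, for every $w$, some copy of $\mathbf B$ in $\mathbf C$ has the same colour on any two isomorphic subsets of size at most $r$. By admissibility we can take $w$ to be a solution of $\mathcal P_{\mathbf C}$. Fix such a copy $\mathbf B'$.

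Now let $(\mathbf A,<)$ be any ordered database. Put $p(\bar a)\in w_<$ iff $p(h(\bar a))\in w$, where $h$ embeds the ordered substructure on the entries of $\bar a$ into $\mathbf B'$. By the choice of $\mathbf B'$ this does not depend on $h$. So it depends only on the quantifier-free type of $\bar a$.

A rule of $\mathcal P_{\mathbf A}$ comes from an instantiation with at most $r$ elements. Embed these into $\mathbf B'$. The guard stays true, so the image is a rule of $\mathcal P_{\mathbf C}$, and $w$ satisfies its head. The atoms of the original head have the same values in $w_<$ as their images have in $w$. Thus $w_<$ is a solution. ∎

**Proof of Corollary 1.** There are finitely many quantifier-free families for a given program. Each consists of solutions iff it does so on the ordered databases with at most $r$ elements. By Proposition 2 this decides admissibility. For the second claim, order the database as it is presented, compute $w_<$, and evaluate the formulas of Proposition 1. ∎

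### B Proofs for Section 4

**Proof of Lemma 2.** Identify sets of orders with formal sums over the two-element field. Let $\rho_U$ be restriction to $U$, extended linearly. Condition 3 says $\rho_UM_T=M_{T|U}$. Assign to the empty tournament its unique order. Condition 1 is then the case $U=\emptyset$ of condition 3.

We proceed by induction on the number of vertices. Pick one tournament $T$ from each isomorphism class of the next size, and fix a reference order on its vertex set $A$. For $U\subseteq A$, let $\iota_U$ extend an order of $U$ by appending $A\setminus U$ in the reference order. Put
$$N=\sum_{U\subsetneq A}\iota_UM_{T|U}.$$
Let $a\in A$ and $A'=A\setminus\{a\}$. For $U\subsetneq A'$, the terms of $U$ and $U\cup\{a\}$ have the same image under $\rho_{A'}$. Indeed, by induction both images are $M_{T|U}$ followed by $A'\setminus U$ in the reference order. These terms cancel, and only the term of $A'$ remains. So $\rho_{A'}N=M_{T|A'}$. By induction, $\rho_UN=M_{T|U}$ for all $U\subsetneq A$.

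The automorphism group $G$ of $T$ has odd order, because an automorphism of order 2 would swap two vertices and reverse their edge. Let $M_T=\sum_{g\in G}gN$. For $U\subsetneq A$,
$$\rho_U(gN)=g(\rho_{g^{-1}U}N)=gM_{T|g^{-1}U}=M_{T|U}.$$
Summing an odd number of equal terms gives condition 3. Finally, $M_T$ is invariant under $G$, so it transfers unambiguously to every tournament isomorphic to $T$. This gives condition 2. ∎

**Proof of Proposition 3.** Let $w_<$ be the solutions from Proposition 2.

*Level 0.* If $\Gamma$ is 1-valid, take all atoms. If it is Horn, take the intersection of the $w_<$ over all orders of $A$. If it is dual Horn, take their union. Each is a solution. Membership of $p(\bar a)$ is decided by running through the orders of the entries of $\bar a$, so it depends only on the unordered type.

*Affine $\Gamma$.* Given a tournament $T$ on $A$, take the atoms that lie in $w_<$ for an odd number of orders ${<}\in M_T$. This is a sum of an odd number of solutions of a linear system modulo 2, hence a solution. Let $U$ be the set of entries of $\bar a$. By Lemma 2(3), the parity for $p(\bar a)$ can be computed from $M_{T|U}$. By Lemma 2(2), it depends only on the type of $\bar a$ in $(\mathbf A,T)$.

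*Bijunctive $\Gamma$.* For a ground literal $\ell$, let $E_\ell$ be the set of orders $<$ of $A$ such that $\ell$ is true in $w_<$. Say that $U\subseteq A$ *supports* $E_\ell$ if membership in $E_\ell$ depends only on the restriction to $U$. The entries of $\ell$ form a support.

If $U$ and $V$ are supports, so is $U\cap V$. To see this, let $e_U=\iota_U\rho_U$, with $\iota_U$ and $\rho_U$ as in the previous proof. An order is in $E_\ell$ iff its image under $e_Ve_U$ is. That image depends only on the restriction to $U\cap V$. Hence there is a least support $U_\ell$.

Define $\mathrm{rk}(\ell)$ as the pair consisting of the fraction $|E_\ell|/|A|!$ and the isomorphism type of
$$\big(U_\ell,\ T|U_\ell,\ \{\text{restrictions to }U_\ell\text{ of the orders in }E_\ell\}\big).$$
Compare ranks lexicographically, using a fixed linear order of the isomorphism types. The rank depends only on the sign and predicate of $\ell$ and the type of its arguments in $(\mathbf A,T)$. It has two properties.

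(a) If $E_\ell\subseteq E_{\ell'}$, then $\mathrm{rk}(\ell)\le\mathrm{rk}(\ell')$. A strict inclusion increases the fraction, and equal sets have equal ranks.

(b) $\mathrm{rk}(\ell)\ne\mathrm{rk}(\lnot\ell)$. The two literals have the same least support. Equal ranks would give an automorphism of $T|U_\ell$ that maps a set of orders to its complement. Every odd power would do the same, yet some odd power is the identity.

Make $\ell$ true iff $\mathrm{rk}(\ell)>\mathrm{rk}(\lnot\ell)$. By (b) this is a truth assignment, and it is quantifier-free. Every head is a conjunction of clauses $\ell\vee\ell'$, possibly with $\ell=\ell'$. Such a clause holds in all $w_<$, so $E_{\lnot\ell}\subseteq E_{\ell'}$ and $E_{\lnot\ell'}\subseteq E_\ell$. If both literals were false, (a) would give
$$\mathrm{rk}(\ell)<\mathrm{rk}(\lnot\ell)\le\mathrm{rk}(\ell')<\mathrm{rk}(\lnot\ell')\le\mathrm{rk}(\ell),$$
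which is impossible. ∎

**Proof of Proposition 4.** At levels 1 and 2 both constants are available. If a relation $S$ is definable from $\Gamma$, a rule $S(\bar\alpha)\leftarrow\gamma$ can be simulated by one rule with guard $\gamma$ for each conjunct of the definition. Each quantified variable becomes a fresh predicate applied to all variables of the rule. The solutions of the new rules, together with the constant rules, project onto the solutions of the old rule.

Let $\mathcal G$ be empty at level 0. Using (F3), let it simulate rule (1) at level 1, and rules (1) and (2) at level 2. By hypothesis, and (F1) at level 2, an LFP sentence over $\tau\cup\{t\}$ defines $Q$ for every relation $t$ that $\mathcal G$ can choose. At level 0 it does not mention $t$.

Let $\mathcal N$ be the normal program for this sentence given by (F2), with fresh head predicates. Let $\mathcal P=\mathcal G\cup\mathcal N$, where the $t$-literals of $\mathcal N$ are now ordinary body literals. A solution of $\mathcal G$ together with all head atoms of $\mathcal N$ is a solution of $\mathcal P$. So $\mathcal P$ is admissible, and Proposition 1 provides the stable fixpoints needed.

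Let $(x,y)$ be stable in either sense. The ground rules of $\mathcal G$ have empty bodies, so $x$ and $y$ satisfy their heads. No atom $t(a,a)$ occurs in a head. Thus, at levels 1 and 2, both $x$ and $y$ describe tournaments, transitive ones at level 2. Since $x\subseteq y$, they describe the same tournament $T$.

Let $x',y'$ be the parts of $x,y$ on the predicates that $\mathcal N$ introduces. Let $L(y')$ be the least model of the reduct of $\mathcal N_{(\mathbf A,T)}$ by $y'$. As $x$ is $y$-closed, $L(y')\subseteq x'$. In the constructive case the reverse inclusion follows by induction along the well-founded sequence. In the minimality-based case it follows from Lemma 1, since replacing $x'$ by $L(y')$ leaves a $y$-closed set. Symmetrically, $y'=L(x')$.

Hence $(x',y')$ is a three-valued stable model of $\mathcal N_{(\mathbf A,T)}$. It extends the well-founded model, which is total, so it gives the right answer. ∎

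**Proof of Theorem 1.** Proposition 4 gives the inclusions from right to left. Conversely, let $\mathcal P$ c-decide $Q$. Any single c-stable fixpoint determines the answer, so $Q\in\mathrm P$ by Corollary 1. At levels 0 and 1, substitute the solutions of Proposition 3 into the formula of Proposition 1 for "$\mathit{ans}$ is true". The resulting sentence defines $Q$, at level 1 for every tournament. ∎

### C Proofs for Section 5

**Proof of Lemma 3.** A $y$-closed set consists of a model of $\mathcal B_{\mathbf A}$ and, for each ground instance of (3), a subset of $\{p,q,r\}$ satisfying the heads that $y$ activates. These parts are independent, because the constants have fixed values. So by Lemma 1 minimality can be checked part by part.

Let $(x,y)$ be m-stable. The $\mathcal B$-parts of $x$ and $y$ are comparable minimal models, so they are one model $z$. Suppose a required atom $s$ is not in $z$. Let $X$ and $Y$ be the parts of $x$ and $y$ in the instance of (3) for $s$. Both satisfy $\delta$, so $X\neq\emptyset$.

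- If $X=\{p\}$, then $x$ activates $\delta$ and $q$ only, so $Y=\{q\}$.
- If $p\notin X$, then $X$ contains $q$ or $r$. So $x$ activates $\delta$ and $p$ only, and $Y=\{p\}$.
- If $p\in X$ and $|X|\ge2$, then $x$ activates only $\delta$, so $Y$ is a singleton.

Each case contradicts $X\subseteq Y$.

Conversely, let $z$ be a minimal model containing all required atoms. It activates no rule of (3), so $(z,z)$ is m-stable. ∎

**Proof of Theorem 2.** If $\Gamma$ is locally Horn, Propositions 1 and 4 hold for m-stable fixpoints, and the proof of Theorem 1 applies unchanged.

Let $\Gamma$ not be locally Horn. Checking m-stability is in coNP. Guessing a stable fixpoint therefore puts an m-decided query and its complement in $\Sigma^P_2$.

Conversely, let $Q\in\Sigma^P_2\cap\Pi^P_2$. By (F5), choose sentences $\exists\bar X\forall\bar Y\varphi_1$ for $Q$ and $\exists\bar X\forall\bar Y\varphi_0$ for its complement. Let $B$ be a new nullary symbol, and let $\varphi$ be $(B\wedge\varphi_1)\vee(\lnot B\wedge\varphi_0)$ in negation normal form. On every database some $B,\bar X$ satisfy $\forall\bar Y\varphi$. Whenever they do, $B$ is the correct answer.

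Let $\chi$ say that $<$ is a linear order with successor relation $\mathit{Succ}$, and that $\mathit{First}$ and $\mathit{Last}$ hold exactly of its first and last element. It can be written as $\forall\bar u\exists\bar v\,\psi$, with $\psi$ quantifier-free and in disjunctive normal form. Call $B,\bar X,<,\mathit{Succ},\mathit{First},\mathit{Last}$ *existential* symbols, and $\bar Y$ *universal* symbols.

The program $\mathcal B$ consists of the constant rules and three further groups.

*Guessing rules.* For each existential or universal $Z$, take $\delta(p_Z(\bar u),q_Z(\bar u),r_Z(\bar u))\leftarrow$. We call the three atoms of a ground instance a *triple*.

*Evaluation rules.* Take $n_Z(\bar u)\leftarrow q_Z(\bar u)$ and $n_Z(\bar u)\leftarrow r_Z(\bar u)$. In the remaining rules, $Z$ stands for $p_Z$ and $\lnot Z$ for $n_Z$. Literals over $\tau$ or equality go into guards. For each disjunct of $\psi$, take a rule with that body and head $\mathit{ok}(\bar u)$. For each subformula $\theta$ of $\varphi$, define a predicate $[\theta]$. Literals, $\wedge$, $\vee$ and $\exists$ get the usual positive rules. Each universal quantifier gets a fresh predicate $\mathit{all}$ and the rules
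$$\begin{aligned}\mathit{all}(\bar u,v)&\leftarrow\mathit{First}(v),\ [\theta](\bar u,v).\\ \mathit{all}(\bar u,v')&\leftarrow\mathit{all}(\bar u,v),\ \mathit{Succ}(v,v'),\ [\theta](\bar u,v').\\ [\forall v\,\theta](\bar u)&\leftarrow\mathit{all}(\bar u,v),\ \mathit{Last}(v).\end{aligned}$$

*Saturation rules.* For universal $Z$, each of $p_Z(\bar u),q_Z(\bar u),r_Z(\bar u)$ is derived from $[\varphi]$.

Obtain $\mathcal P$ by requiring $\mathit{ok}$ and $[\varphi]$, and let $\mathit{ans}$ be $p_B$. The set of all atoms other than $\mathit{zero}$ is a solution, so $\mathcal P$ is admissible.

A *selection* $g$ consists of one minimal satisfier of $\delta$ from each triple. It represents the interpretation in which $Z(\bar a)$ holds iff $p_Z(\bar a)\in g$. Every interpretation is represented by some selection. Let $\mathrm{cl}(g)$ be the closure of $g\cup\{\mathit{one}\}$ under the evaluation rules. It contains all $\mathit{ok}$-atoms iff $\chi$ holds. If $\chi$ holds, it contains $[\varphi]$ iff $\varphi$ holds.

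*Existence.* Interpret the existential symbols so that $\chi$ and $\forall\bar Y\varphi$ hold. Take minimal satisfiers representing this interpretation, add $\mathit{one}$ and all atoms of universal triples, and close under the evaluation rules. The result is a model of $\mathcal B_{\mathbf A}$. A minimal model $z$ inside it contains a selection $g$ with the same existential part. Then $z\supseteq\mathrm{cl}(g)$, which contains all required atoms. Lemma 3 gives an m-stable fixpoint.

*Correctness.* Let $z$ be any minimal model containing all required atoms. The atoms of an existential triple occur in no other head, so $z$ meets that triple in a minimal satisfier. Also by minimality, $z$ is the closure of $\mathit{one}$ and its triple atoms under the evaluation rules. The $\mathit{ok}$-atoms depend only on existential triples, so these represent an interpretation satisfying $\chi$.

Suppose some value of $\bar Y$ falsifies $\varphi$. Extend the existential part of $z$ to a selection $g$ representing that value. Then $\mathrm{cl}(g)$ omits $[\varphi]$, so it is a model. It is contained in $z$, since $z$ contains $[\varphi]$ and hence all atoms of universal triples. This contradicts minimality. So $\forall\bar Y\varphi$ holds, and $p_B\in z$ iff $\mathbf A\in Q$. By Lemma 3, $\mathcal P$ m-decides $Q$. ∎

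### D Proofs for Section 6

**Proof of Proposition 5.** Form a structure whose elements are the unknowns and the constraints. Label each element as an unknown or by its construct. For each $i$, add a binary relation from each constraint to its $i$-th argument. Extend the tournament to all elements: compare labels first, and compare two constraints with the same label at the first argument where they differ.

Colour refinement gives a partition that refines the labels and has the following property. For each binary relation and all classes $X,Y$, the members of $X$ have equally many successors in $Y$, and equally many predecessors in $Y$. The partition and a linear order of its classes are definable in FPC [Otto, 1997].

Within a class $X$, every vertex of the tournament has the same out-degree, which must be $(|X|-1)/2$. Hence *every class has odd size*.

Let $w$ be a satisfying assignment. Let $f$ be majority if $\Gamma$ is bijunctive, and sum modulo 2 otherwise. Every $R\in\Gamma$ is closed under $f$ applied to an odd number of tuples. For majority, this holds because one literal of each two-literal clause is true in more than half of them. Let $w'$ give each unknown the value of $f$ on the $w$-values of its class.

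Consider a class $Y$ of $R$-constraints. The $i$-th argument maps $Y$ onto a class $X_i$, with all fibres of size $|Y|/|X_i|$, an odd number. Apply $f$ coordinatewise to the $|Y|$ tuples that $w$ assigns to these constraints. The result lies in $R$. Repeating each argument the same odd number of times does not change $f$, so its $i$-th coordinate is the value of $w'$ on $X_i$. Thus $w'$ satisfies all constraints in $Y$.

So the system is satisfiable iff it stays satisfiable when the unknowns in each class are identified. The identified system is linearly ordered, and bijunctive and affine systems can be solved in polynomial time. By (F1), FPC decides it and defines a satisfying assignment when there is one. That assignment lifts to the original unknowns. ∎

**Proof of Theorem 3.** For counting programs, $\mathcal{HD}$ keeps its monotonicity properties. It still contains all heads at $(\mathit{At},\emptyset)$, since thresholds are at most $n$. So Lemma 1 holds, and Proposition 1 holds with FPC in place of LFP. We treat $\mathsf{Con}^\#$ and, for locally Horn $\Gamma$, $\mathsf{Min}^\#$ together.

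*Upper bounds.* The heads of a grounding form an FPC-definable system over finitely many constructs. At level 0 it is solved by the set of all atoms or by unit propagation, both definable in FPC. At level 1, a tournament on $A$ extends to ground atoms by comparing predicates and then the first differing argument. Proposition 5 then defines a solution. In both cases Proposition 1 defines the answer. At level 2, guess a solution and compute the answer by Proposition 1. This puts the query and its complement in NP.

*Lower bounds at levels 0 and 1.* An FPC sentence unfolds into a counting program with atomic heads and acyclic groundings, as in its standard translation into circuits [Anderson and Dawar, 2017]. Each subformula gets a predicate. Its arguments are the variables in scope and, for each enclosing fixpoint operator, a tuple of numbers naming a stage. A fixpoint variable holds of a tuple at a stage if its defining formula holds of that tuple at an earlier stage. Counting quantifiers become counting literals, and the other connectives get the usual rules. An acyclic program has a total well-founded model. So this translation replaces (F2) in the proof of Proposition 4.

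*Lower bound at level 2.* Let $Q\in\mathrm{NP}\cap\mathrm{coNP}$. Apply the Cook–Levin construction to a machine that guesses the answer and a certificate for it. We obtain 3-CNF formulas $\Phi_n$, computable in time polynomial in $n$. Their variables include $\mathit{ans}$ and atoms $E'(\bar\imath)$, for $E\in\tau$, which describe a database on $\{1,\dots,n\}$. Every assignment to the $E'$-atoms extends to a model of $\Phi_n$. In every model, $\mathit{ans}$ holds iff the described database is in $Q$.

Name the remaining variables by tuples of numbers. By (F1), guards can select the clauses of $\Phi_n$. For $1\le i\le n$ and $u\ne v$, add
$$\lnot\mathit{le}(u,0),\qquad\mathit{le}(u,n),\qquad\mathit{le}(u,i-1)\to\mathit{le}(u,i),$$
$$\mathit{pos}(u,i)\leftrightarrow\mathit{le}(u,i)\wedge\lnot\mathit{le}(u,i-1),\qquad\lnot\mathit{pos}(u,i)\vee\lnot\mathit{pos}(v,i),$$
where the guard $u\ne v$ applies only to the last condition. These say that $\mathit{pos}$ is a bijection from $A$ to $\{1,\dots,n\}$. Also add $\bigwedge_j\mathit{pos}(u_j,i_j)\to E'(\bar\imath)$ under the guard $E(\bar u)$, and $\bigwedge_j\mathit{pos}(u_j,i_j)\to\lnot E'(\bar\imath)$ under the guard $\lnot E(\bar u)$.

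All these conditions have bounded arity, so they can be simulated as in the proof of Proposition 4. Every grounding then has empty bodies and a solution, and every solution gives $\mathit{ans}$ the right value. Stable fixpoints exist by Proposition 1, and both of their components are solutions. So the program decides $Q$.

Finally, let $\Gamma$ not be locally Horn. Groundings are still computable in polynomial time, which gives the upper bound $\Sigma^P_2\cap\Pi^P_2$. Theorem 2 gives the lower bound. ∎

### E Proofs for Section 7

**Proof of Proposition 6.** Proposition 5 gives $\mathrm{Lin}_2\in\mathrm{FPC}[T]$. For the negative claims we use two known facts.

First, for each FPC sentence there is a $k$ such that the sentence agrees on any two databases on which Duplicator wins the bijective $k$-pebble game [Hella, 1996; Otto, 1997].

Second, $\mathrm{Lin}_p$ has unbounded width for every prime $p$ [Feder and Vardi, 1998; Atserias et al., 2009]. That is, for every $k\ge3$ there is an unsolvable system $S$ on unknowns $V$, with a non-empty family $\mathcal H$ of partial assignments such that:

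- each member satisfies all equations within its domain;
- $\mathcal H$ is closed under restriction;
- each member defined on fewer than $k$ unknowns extends within $\mathcal H$ to any further unknown.

Define two systems on $V\times\mathbb Z_p$. For each equation $v_1+\dots+v_j=c$ of $S$ and all $i_1,\dots,i_j\in\mathbb Z_p$, the system $\mathbf A$ has the equation
$$(v_1,i_1)+\dots+(v_j,i_j)=c+i_1+\dots+i_j.$$
The system $\mathbf A^0$ has the same equation with $c$ omitted. Then $\mathbf A$ contains a copy of $S$ and is unsolvable, while $(v,i)\mapsto i$ solves $\mathbf A^0$.

A *shift* is a map $(v,i)\mapsto(v,i+s(v))$ with $s:V\to\mathbb Z_p$. Duplicator maintains some $h\in\mathcal H$, defined on the first components of the pebbled elements, such that each pebbled $(v,i)$ is matched with $(v,i+h(v))$. When a pebble is lifted, she restricts $h$. She then chooses for each $v$ the value $s(v)$ of an extension of $h$ to $v$, and plays that shift.

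If $S$ has an equation with left side $v_1+\dots+v_j$ on pebbled unknowns, its right side is $h(v_1)+\dots+h(v_j)$. So the pebbles always define a partial isomorphism, and Duplicator wins. She still wins if both databases are expanded by the same relation, provided it is invariant under all shifts.

For $p=2$, order $V$ and expand by the total preorder that compares first components. It follows that FPC cannot define the query "the relation is a total preorder with classes of size at most 2, and the system is solvable". Any tournament refines such a preorder to a linear order, so this query is in $\mathrm{LFP}[T]$ by (F1).

For $p=3$, expand by the tournament that follows an order of $V$ between different first components, and has the edges $(v,i)\to(v,i+1)$ otherwise. It is invariant under shifts, so $\mathrm{Lin}_3\notin\mathrm{FPC}[T]$.

Both chains of strict inclusions follow, since $\mathrm{LFP}\subseteq\mathrm{FPC}$, $\mathrm{LFP}[T]\subseteq\mathrm{FPC}[T]\subseteq\mathrm P$ and $\mathrm{Lin}_3\in\mathrm P$. ∎

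**Proof of Corollary 2.** Combine Theorems 1 and 2 with Proposition 6. For level 2, note that $\mathrm P=\Sigma^P_2\cap\Pi^P_2$ iff $\mathrm P=\mathrm{NP}$. ∎
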